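# SEPARABLE SIMPLEX-STRUCTURED MATRIX FACTORIZATION: ROBUSTNESS OF LOCAL SEARCH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In separable simplex-structured matrix factorization, one looks for $r$ columns of a noisy matrix that generate all the others. Gillis proved tight robustness bounds for the global solutions of a combinatorial formulation of this problem. However, the combinatorial methods used in practice, such as N-FINDR, only compute local solutions. We show that his formulation has spurious local solutions without any noise, even when $r-1$ columns can be exchanged at once. We then prove that the volume criterion behaves very differently. Let $\lambda$ be the noise level at which the volume of the true columns can vanish. For every $\eta>0$ there is a $k$, independent of $r$, such that *every* set that cannot be improved by exchanging $k$ columns recovers the true columns, up to a noise level of order $\lambda r^{-\eta}$. Conversely, single exchanges tolerate no noise, the threshold for pair exchanges is $\Theta(\lambda/\sqrt r)$, and every fixed $k$ loses a power of $r$.

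***Index Terms*—** nonnegative matrix factorization, separability, local search, N-FINDR, maximum volume, robustness to noise

## 1. INTRODUCTION

Let $\Delta^r=\{h\in\mathbb R^r \mid h\ge0,\ \sum_l h_l\le1\}$. Given $\tilde X\in\mathbb R^{m\times n}$ and $r$, separable simplex-structured matrix factorization (separable SSMF) asks for an index set $\mathcal K$ of size $r$ such that $\tilde X\approx\tilde X(:,\mathcal K)H$, with the columns of $H$ in $\Delta^r$. In hyperspectral unmixing, the columns of $\tilde X$ are pixels, and the selected ones should be the pure materials, called endmembers.

**Problem statement** We use the model of Gillis [1], with a basis of full column rank.

**Assumption 1.** *We have $\tilde X=WH+N$, where (i) $W=[w_1,\dots,w_r]$ has rank $r\geq 2$ and $\max_l\|w_l\|_2=1$, (ii) the columns of $H$ are in $\Delta^r$ and $H(:,\mathcal K^*)=I_r$ for some $\mathcal K^*$, and (iii) $\|N(:,j)\|_2\le\epsilon$ for all $j$.*

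The noise is adversarial, and duplicated columns are allowed. The error of an index set is
$$q(\mathcal K)=\max_l\min_{j\in\mathcal K}\|w_l-\tilde x_j\|_2 .$$
Let $\sigma=\sigma_{\min}(W)$. Let $\theta$ be the smallest distance from a column of $W$ to the span of the others, and $\kappa$ the smallest distance from a column to the convex hull of the others and the origin. Finally, let
$$\lambda=\min_{\|z\|_1=1}\|Wz\|_2,\qquad\text{so that}\qquad \sigma/\sqrt r\le\lambda\le\sigma\le\theta\le\kappa\le1 .$$

**Algorithms** Following [1], we distinguish three families; see Table 1.

1. *Greedy algorithms.* The main example is the successive projection algorithm (SPA) [2]. Its error can be reduced by one sweep of single exchanges [3], and its noise tolerance improved by a semidefinite preconditioning (Prec-SPA) [4]. See [5] for a recent account.

2. *Convex relaxations.* Linear programs (LPs) [6, 7, 8] also handle rank-deficient $W$. The noise levels proved for them are products of two conditioning parameters.

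3. *Combinatorial approaches.* Gillis [1] proved that any global minimizer of the largest residual has $q(\mathcal K)\le8\epsilon/\kappa+\epsilon$ when $\epsilon<\kappa/4$, and took this as a reason to develop heuristics. Existing heuristics include N-FINDR [9], which increases a volume by single exchanges, and ant-colony and genetic methods [10, 11]. The volume criterion is known to be correct without noise [12], and the sweep in [3] is analyzed from a start that is already close to $W$. General results on local search for determinants [13, 14] bound the objective up to a factor $r^{\mathcal O(r)}$, which says nothing about $q(\mathcal K)$. We know of no robustness result for arbitrary local solutions.

| | noise level | error |
|---|---|---|
| SPA [2] | $\sigma^3/\sqrt r$ | $\epsilon/\sigma^2$ |
| Prec-SPA [4] | $\sigma/r^{3/2}$ | $\epsilon/\sigma$ |
| LP [6] | $\kappa^2$ | $\epsilon/\kappa$ |
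| LP [7, 8] | $\kappa\min_{i\ne j}\lVert w_i-w_j\rVert/r$ | $r\epsilon/\kappa$ |
| Global minimizers of the residual [1] | $\kappa$ | $\epsilon/\kappa$ |
| This paper, exchanges of 2 columns | $\lambda/\sqrt r$ | $\epsilon/\theta$ |
| This paper, exchanges of $k=\mathcal O(1)$ columns | $\lambda\,r^{-26/\sqrt k}$ | $\epsilon/\theta$ |
| This paper, exchanges of $\mathcal O(\log^2 r)$ columns | $\lambda/\log^{36}r$ | $\epsilon/\theta$ |

**Table 1.** Robustness bounds, up to constant factors. The earlier bounds are quoted from [1, 5]. The last three rows hold for all local maximizers of the volume.

**Outline of the paper and contribution** We ask whether the robustness of combinatorial approaches survives when global optimization is replaced by local search. Section 2 shows that it does not for the formulation of [1]. Section 3 shows that it does for the volume.

Our main result is Theorem 2. The volume criterion fails at $\epsilon=\lambda$ for every $W$, even if it is maximized exactly. Exchanges of $\mathcal O(1/\eta^2)$ columns come within a factor $\mathcal O(r^\eta)$ of this limit, from any nonsingular start. In particular, plain local search tolerates noise of order $\sigma r^{-1/2-\eta}$, almost $r$ times the bound of [4], with an error bound that is at least as good.

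Theorems 1 and 3 give the exact order of the threshold for pair exchanges. Theorem 4 shows that no fixed neighborhood size reaches $\eta=0$.

## 2. PROBLEM DEFINITION AND LOCAL SEARCH

The formulation of [1] is
$$\min_{|\mathcal K|=r}f(\mathcal K),\qquad f(\mathcal K)=\max_j\min_{z\in\Delta^r}\|\tilde x_j-\tilde X(:,\mathcal K)z\|_2. \tag{1}$$

**Proposition 1.** *For every $r\ge3$, there is an instance with $W=I_r$ and $\epsilon=0$, and a set $\mathcal K$ with $q(\mathcal K)=1/\sqrt2$, such that every exchange of fewer than $r$ columns of $\mathcal K$ strictly increases $f$.*

*Proof.* Take the columns $e_l$ and $m_l=(e_l+e_{l+1})/2$, with indices modulo $r$, and let $\mathcal K$ select the $m_l$. Then $f(\mathcal K)\le\|e_l-(m_{l-1}+m_l)/2\|_2=\sqrt{3/8}$.

After an exchange, $s$ unit vectors are missing and $s$ midpoints are present, where $0<s<r$. Any $s$ vertices of an $r$-cycle meet at least $s+1$ edges. Hence some $e_l$ is missing together with an adjacent midpoint, say $m_{l-1}$. All selected columns then satisfy $x(l)\le x(l+1)$, so the residual of $e_l$ is at least $1/\sqrt2$. □

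We therefore turn to the volume:
$$\max_{|\mathcal K|=r}\mathrm{vol}(\mathcal K),\qquad \mathrm{vol}(\mathcal K)=\det\big(\tilde X(:,\mathcal K)^T\tilde X(:,\mathcal K)\big)^{1/2}. \tag{2}$$
For $\xi\ge0$, we call $\mathcal K$ a *$(k,\xi)$-local maximizer* if $\mathrm{vol}(\mathcal K)>0$ and no exchange of at most $k$ columns multiplies the volume by more than $1+\xi$. N-FINDR is the case $k=1$, applied after reducing the data to dimension $r-1$ and appending a constant row. Our results need no dimension reduction.

**Remark 1** (Cost)**.** *SPA returns a set whose volume is at least $1/r!$ times the maximum [15]. From there, for $0<\xi\le1$, a $(k,\xi)$-local maximizer is reached after $\mathcal O(r\log r/\xi)$ exchanges, each found among $\mathcal O((nr)^k)$ candidates.*

## 3. ROBUSTNESS TO NOISE OF THE LOCAL MAXIMIZERS OF (2)

We call a pair $(A,B)$ of $r\times r$ matrices *$(k,\delta)$-admissible* if

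- the columns of $B$ are in $\Delta^r$,
- all minors of $A$ of order at most $k$ are in $[-1,1]$, and
- $\|AB-I\|_{\max}\le\delta$, where $\|\cdot\|_{\max}$ is the largest modulus of an entry.

We write $A=(a_{jl})$ and $B=(b_{lj})$, and call $j$ a *pixel* and $l$ an *endmember*. The first lemma reduces the problem to such pairs.

**Lemma 1.** *Let $\tilde X$ satisfy Asm. 1 with $\epsilon\le\lambda/2$, and let $\mathcal K$ be a $(k,\xi)$-local maximizer. Let $h$ be the smallest distance from a column of $\tilde X(:,\mathcal K)$ to the span of the others. Put $\tilde W=\tilde X(:,\mathcal K^*)$, $A=\tilde X(:,\mathcal K)^\dagger\tilde W/(1+\xi)$ and $B=H(:,\mathcal K)$. Then $(A,B)$ is $(k,\delta)$-admissible with*
$$\delta=\xi+\frac{2\epsilon}{(1+\xi)h}\le\xi+\frac{4\epsilon}\lambda .$$

*Proof.* Replace at most $k$ selected columns by columns of $\tilde W$, and project onto the range of $\tilde X(:,\mathcal K)$. The resulting volume is $\mathrm{vol}(\mathcal K)$ times the modulus of the corresponding minor of $\tilde X(:,\mathcal K)^\dagger\tilde W$. Projections do not increase volumes, so this modulus is at most $1+\xi$.

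Next, $\tilde X(:,\mathcal K)=\tilde WB+E$, where the columns of $E$ have norm at most $2\epsilon$. The rows of $\tilde X(:,\mathcal K)^\dagger$ have norm at most $1/h$. The identity $(1+\xi)AB=I-\tilde X(:,\mathcal K)^\dagger E$ then gives the value of $\delta$.

Finally, let $S$ be the span of the selected columns other than $\tilde x_j$. Since $\dim S=r-1$, there is $z$ with $\|z\|_1=1$ and $\tilde Wz\perp S$. By local optimality,
$$\lambda-\epsilon\le\|\tilde Wz\|_2\le\max_l\mathrm{dist}(\tilde w_l,S)\le(1+\xi)\,\mathrm{dist}(\tilde x_j,S).$$
Hence $(1+\xi)h\ge\lambda/2$. □

The second lemma collects the consequences of the minors of order one and two.

**Lemma 2.** *Let $(A,B)$ be $(2,\delta)$-admissible. For all pixels $i\ne j$ and every endmember $l$,*
$$\sum_{l'}b_{l'j}\ge1-\delta,\qquad\sum_{l'}b_{l'j}(1-a_{jl'})\le\delta, \tag{3}$$
$$\sum_{l'}b_{l'j}\,(1-a_{il}a_{jl'}+a_{jl}a_{il'})\le1-a_{il}+2\delta, \tag{4}$$
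$$\sum_{l'}b_{l'i}\max_{j'\ne i}b_{l'j'}\le3\delta. \tag{5}$$
*All terms of these sums are nonnegative.*

*Proof.* Nonnegativity follows from the bound on the minors. Inequalities (3) and (4) follow from $|(AB)_{jj}-1|\le\delta$, $|(AB)_{ij}|\le\delta$ and $\|A\|_{\max}\le1$. The term $l'=l$ of (4) gives $b_{lj}\le1-a_{il}+2\delta$ for all $j\ne i$. Multiplying by $b_{li}$, summing over $l$ and using (3) gives (5). □

We say that $B$ is *pure* if its diagonal entries are at least $3/4$ after a permutation of its columns. The third lemma shows that it is enough to prove purity.

**Lemma 3.** *In the setting of Lemma 1, let $k\ge2$ and $\xi+4\epsilon/\lambda\le1/100$. If $B$ is pure, then, after that permutation,*
$$\min_l b_{ll}\ge1-11\frac\epsilon\theta-6\xi\qquad\text{and}\qquad q(\mathcal K)\le23\frac\epsilon\theta+12\xi. \tag{6}$$

*Proof.* Let $\alpha=1-\min_lb_{ll}$. By (5), the off-diagonal entries of each column of $B$ sum to at most $4\delta$. By (3), $\alpha\le5\delta\le1/20$.

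Take any $z$ with $z_j=1$, and let $T=\|WBz\|_2$. Then $T\ge\lambda\|Bz\|_1\ge0.9\lambda\|z\|_1$, so
$$\|\tilde X(:,\mathcal K)z\|_2\ge T-\epsilon\|z\|_1\ge0.99T.$$
Moreover, $T/\theta\ge(Bz)_j\ge1-\alpha\|z\|_1\geq 1-\alpha T/(0.9\lambda)$. Together these give $1/h\le1.02/\theta+1.2\alpha/\lambda$. Therefore
$$\alpha\le5\xi+10\epsilon/h\le5\xi+10.2\,\epsilon/\theta+0.03\,\alpha,$$
which proves the first bound. The second follows from $q(\mathcal K)\le2\alpha+\epsilon$. □

**Exchanging two columns** In this case a counting argument suffices.

**Theorem 1.** *Let $\tilde X$ satisfy Asm. 1, and let $\xi+4\epsilon/\lambda\le1/(100\sqrt r)$. Then every $(2,\xi)$-local maximizer satisfies* (6).

*Proof.* Let $\delta=1/(100\sqrt r)$ and $S_j=\{l \mid a_{jl}\ge1-8\delta\}$. By (3), column $j$ of $B$ has mass at least $1-\delta-1/8\ge0.86$ on $S_j$. If $i\neq j$ and $l\in S_i\cap S_j$, then (4) shows that its mass on $S_i\cap S_j$ is at most $10\delta/(1-8\delta)^2\le12\delta$.

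Call an endmember private if it lies in exactly one $S_j$. Suppose that $s\ge1$ pixels have no private endmember in their set. For each of them, let $c_j$ be column $j$ of $B$ with the entries outside $S_j$ set to zero. The other $r-s$ pixels have distinct private endmembers, so $\sum_jc_j$ has at most $s$ nonzero entries. Hence
$$0.86^2s\le\Big\|\sum_jc_j\Big\|_2^2\le12\delta s+(12\delta)^2s^2\le0.14\,s,$$
a contradiction. So every $S_j$ contains a private endmember. The $S_j$ are then distinct singletons, $B$ is pure, and Lemma 3 applies. □

**Exchanging $k$ columns** We now prove the main result.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\tilde X$ satisfy Asm. 1, let $k\ge2$, and let*
$$\xi+4\epsilon/\lambda\le c\,k^{-18}\,r^{-26/\sqrt k}.$$
*Then every $(k,\xi)$-local maximizer satisfies* (6).

The idea is as follows. If $B$ is not pure, then along a typical random walk driven by $B$, the matrix $A$ looks like the incidence matrix of a path. Since there are only $2r$ indices, some short walks must close up, which a path cannot do. The difficulty is that closed walks are not typical. We overcome it with walks that are only locally typical, and whose length can be changed by two in many places. This device resembles the adjusters of Liu and Montgomery [16]. The search for closed walks that avoid rare conflicts is inspired by Janzer [17].

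For $k<20$, Theorem 2 follows from Theorem 1. From now on, $k\ge20$, $(A,B)$ is $(k,\delta)$-admissible with $\delta>0$, and
$$\tau=k^{-6}/2000 .$$
Let $\ell\ge4$ be the largest even integer with $\ell(\ell+1)\le k$. Then $k<(\ell+2)(\ell+3)\le\frac{21}8\ell^2$, so $16/\ell\le26/\sqrt k$.

A *walk* is a sequence of at most $2k+1$ terms that alternate between pixels and endmembers. For positions $x,y$ of a walk that carry a pixel $j$ and an endmember $l$, in either order, let $a(x,y)=a_{jl}$. Their *deviation* is $z(x,y)=a(x,y)-1$ if they are consecutive, and $z(x,y)=a(x,y)$ otherwise.

A *segment* $P=(x_0,\dots,x_{2u-1})$ consists of an even number of consecutive positions. We define
$$D(P)=\det\big[a(x_{2p},x_{2p'+1})\big]_{0\le p,p'<u},\qquad\Lambda(P)=\sum_{p\le p'}(-1)^{p'-p}z(x_{2p},x_{2p'+1}),$$
with $D=1$ and $\Lambda=0$ for the empty segment. We have $D(P)\le1$, and $D(P)$ is unchanged when $P$ is reversed. A walk is *good* if $D(P)\ge1-\tau$ for all its segments.

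For $u\ge2$, let $P^-$, $P^+$ and $P^\pm$ be obtained from $P$ by deleting the first two positions, the last two, and all four, respectively. With $z^*=z(x_0,x_{2u-1})$, inclusion–exclusion gives
$$(-1)^{u-1}z^*=\Lambda(P)+\Lambda(P^\pm)-\Lambda(P^-)-\Lambda(P^+). \tag{7}$$

**Lemma 4.** *(i) Suppose that the moduli of the deviations in $P$ other than $z^*$ sum to at most $s\le1$. Then each of the four segments in* (7) *satisfies*
$$|D-1-\Lambda|\le R:=2s|z^*|+s^2.$$
*(ii) All deviations of a good walk have modulus at most $5\tau$.*

*Proof.* (i) The matrix defining $D$ is $L$ plus the matrix of deviations, where $L$ has ones on the diagonal and subdiagonal and zeros elsewhere. All minors of $L$ are $0$ or $\pm1$. So $D$ is a multi-affine polynomial in the deviations with coefficients $0,\pm1$, and its affine part is $1+\Lambda$. The remaining terms have total modulus at most $|z^*|(e^s-1)+e^s-1-s\le R$.

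(ii) We use induction on the distance between the two positions. Distance one is immediate. In general, (i) applies with $s=5k^2\tau$, and (7) gives $|z^*|\le2\tau+4R\le\frac52\tau+\frac12|z^*|$. □

A *bead* is a pair of walks, called *strands*, with the same first term and the same last term, and with $\ell-1$ and $\ell+1$ steps. A *necklace* is a sequence of $2\ell$ beads glued end to end. Its positions are regarded as distinct even if they carry the same index. A *route* is a walk obtained by choosing one strand in each bead. Two consecutive beads are *compatible* if the four walks through them are good.

The next lemma turns this local condition into a global one.

**Lemma 5.** *If all consecutive beads of a necklace are compatible, then its first and last positions carry different indices.*

*Proof.* We claim that $|z(x,y)|\le50k^2\tau$ for any pixel position and endmember position on a common route. Call such a pair *near* if it lies within two consecutive beads, and *far* otherwise. Near pairs have $|z|\le5\tau$ by Lemma 4(ii).

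For far pairs we use induction on the number of necklace positions between $x$ and $y$. Draw a route through $x$ and $y$ uniformly at random, and let $P$ be its segment from $x$ to $y$. By induction, Lemma 4(i) applies with $s=50k^4\tau$ and $z^*=z(x,y)$. Since $D\le1$, all four values of $\Lambda$ in (7) are at most $R$. Hence
$$(-1)^{u-1}z^*\le\Theta:=\big(R-\Lambda(P^-)\big)+\big(R-\Lambda(P^+)\big),\qquad\Theta\ge0 .$$

A whole bead lies between the two positions of any far pair. Switching strands in that bead keeps both positions on the route and changes their distance by two, so it reverses the sign of their term in $\Lambda$. Thus far pairs contribute nothing to $\mathbb E\Lambda(P^-)$ and $\mathbb E\Lambda(P^+)$, and $\mathbb E\Theta\le2R+10k^2\tau$. For the same reason, $(-1)^{u-1}z^*=|z^*|$ with probability at least $1/2$. Therefore
$$|z^*|\le2\,\mathbb E\Theta\le8s|z^*|+4s^2+20k^2\tau\le\tfrac12|z^*|+25k^2\tau,$$
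which proves the claim.

Now let $x$ be the first position of a route and $y$ the last but one. If the first and last positions carried the same index, we would have $z(x,y)=a(x,y)\ge1-\tau$. This contradicts the claim. □

It remains to build a closed necklace when $B$ is not pure. In a weighted multigraph, the *stationary walk* starts at a vertex drawn proportionally to its weighted degree, and then follows edges drawn proportionally to their weights. Its law is invariant under shifts and reversal.

**Lemma 6.** *Let $\sqrt\delta\le k^{-9}/4000$, and suppose that $B$ is not pure. Then there is a weighted bipartite graph on pixels and endmembers in which a stationary walk with at most $2k$ terms fails to be good with probability at most $p_0:=5k\sqrt\delta$.*

*Proof.* Call a pixel light if all entries of its column of $B$ are below $2\sqrt\delta$. To every other pixel, assign an endmember on which it has weight at least $2\sqrt\delta$. By (5), the assigned endmembers are distinct, and each pixel has mass at most $1.5\sqrt\delta$ on those assigned to other pixels. If no pixel were light, $B$ would be pure by (3). So the set $\mathcal J$ of light pixels is nonempty, and exactly $|\mathcal J|$ endmembers are unassigned.

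We use the weights $b_{lj}$ for $j\in\mathcal J$. The probability that two steps from a stationary pixel return to it is
$$\frac{1}{\sum_{j\in\mathcal J}\sum_lb_{lj}}\sum_l\frac{\sum_{j\in\mathcal J}b_{lj}^2}{\sum_{j\in\mathcal J}b_{lj}}\le\frac{2\sqrt\delta\,|\mathcal J|+1.5\sqrt\delta\,|\mathcal J|}{(1-\delta)|\mathcal J|}\le4\sqrt\delta,$$
where we bounded the unassigned and assigned endmembers separately.

Consider a stationary walk $j_0,l_1,j_1,l_2,\dots$, and let $D_u=D(j_0,l_1,\dots,j_{u-1},l_u)$. Expanding along the last column gives $D_{u+1}=\sum_{p\le u}c_p\,a_{j_pl_{u+1}}$, where $c_u=D_u$ and $|c_p|\le1$. If $j_0,\dots,j_u$ are distinct, admissibility and (3) give
$$\mathbb E[D_{u+1}\mid j_0,l_1,\dots,j_u]\ge D_u-(u+2)\delta .$$
By induction, the nonnegative variable $(1-D_u)\mathbf 1\{j_0,\dots,j_{u-1}\text{ distinct}\}$ has mean at most $2k^2\delta$ for $u\le k$. Segments that start at an endmember are handled by reversal.

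There are at most $k^2$ segments. By Markov's inequality, outside an event of probability $2k^4\delta/\tau+4k\sqrt\delta\le p_0$, successive pixels differ and every segment with distinct pixels has $D\ge1-\tau$.

In that case no pixel is repeated at all. Otherwise, take $j_p=j_u$ with $u-p\ge2$ minimal. The walk $j_p,\dots,l_u$ is good, so $|a_{j_pl_u}|\le5\tau$ by Lemma 4(ii), whereas $a_{j_ul_u}\ge1-\tau$. Hence the whole walk is good. □

The last lemma rests on the classical monotonicity of entropy increments; see, e.g., [18]. Let $\Gamma=e^2(2r)^{2/\ell}$.

**Lemma 7.** *In a finite weighted multigraph on at most $2r$ vertices, one can couple two stationary walks $\omega,\omega'$ with $\ell$ steps so that they have the same first vertex and the same last vertex, and so that the following holds. Let $\omega^+$ be the reversed first edge of $\omega'$ followed by $\omega$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1/2$ such that, for every set $\mathcal A$, $\mathbb P(\mathcal E,\ \omega^+\in\mathcal A)$ is at most $\Gamma$ times the stationary probability of $\mathcal A$.*

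*Proof.* Let $\omega$ have vertices $V_0,\dots,V_\ell$ and first edge $E_1$. Let $\omega'$, with first edge $E_1'$, be a conditionally independent copy given $(V_0,V_\ell)$.

Let $\mathsf H_t$ be the conditional entropy of $V_t$ given $V_0$. The conditional mutual information $\mathsf I(E_1;V_t\mid V_0)$ equals $\mathsf H_t-\mathsf H_{t-1}$, and it is nonincreasing in $t$ by the data processing inequality. Hence $\mathsf I(E_1;V_\ell\mid V_0)\le\ln(2r)/\ell$.

The density of $\omega^+$ with respect to the stationary law is $g=\mathbb P(E_1'\mid V_0,V_\ell)/\mathbb P(E_1'\mid V_0)$, and $\mathbb E\ln g=\mathsf I(E_1;V_\ell\mid V_0)$. The negative part of $\ln g$ has mean at most $\max_{x>0}x\ln(1/x)<1$. By Markov's inequality for the positive part, $\mathcal E=\{g\le\Gamma\}$ has probability at least $1/2$. □

*Proof of Theorem 2.* Let $\delta=ck^{-18}r^{-26/\sqrt k}$. By Lemmas 1 and 3, it suffices to show that $B$ is pure. Suppose that it is not.

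Apply Lemma 7 to the graph of Lemma 6, and condition on $\mathcal E$. The walk $\omega^+$ and the walk $\omega'$ without its first edge form a random bead. Orient it uniformly at random. The law of each strand is at most $2\Gamma$ times the stationary law of walks of its length.

Form a second multigraph on the same vertices, whose edges are the beads, weighted by their probabilities. Let $\pi$ and $\pi'$ be the stationary vertex distributions of the first and second graph. Consider two consecutive beads of a stationary walk in the second graph. They meet at a vertex $v$ with law $\pi'$, and are independent given $v$.

For any $t>0$, we have $\pi'(v)<t\pi(v)$ with probability at most $t$. Outside this event, the law of each of the four walks through the two beads is at most $4\Gamma^2/t$ times the stationary law in the first graph. Taking $t=4\Gamma\sqrt{p_0}$, the two beads are incompatible with probability at most
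$$p_1:=t+16\Gamma^2p_0/t=8\Gamma\sqrt{p_0}.$$

Now apply Lemma 7 to the second graph. The reverse of $\omega'$ followed by $\omega$ is a necklace whose first and last positions carry the same index. Its two middle beads are the first two edges of $\omega^+$, and all its other consecutive pairs are stationary. So all consecutive beads are compatible with probability at least $1/2-(\Gamma+2\ell)p_1$. Finally,
$$(\Gamma+2\ell)p_1=\mathcal O\big(k^{3/2}r^{4/\ell}\delta^{1/4}\big)=\mathcal O(c^{1/4}),$$
so this probability is positive when $c$ is small enough. This contradicts Lemma 5. □

**Spurious local maximizers and optimality** Call $\mathcal K$ a *$k$-trap* if $q(\mathcal K)\ge1/2$ and every exchange of at most $k$ columns strictly decreases the volume.

Our traps are the last $r$ columns of $\tilde X=W[I_r,\tilde B]$, for a square matrix $W$. An exchange then multiplies the volume by the modulus of a minor of $\tilde B^{-1}$. So we must check that the minors of order at most $k$ have modulus less than one.

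**Theorem 3.** *There are instances of Asm. 1 with the following properties.*

*(a) For every $W$, with $\epsilon=\lambda$, every set of positive volume contains a column that consists only of noise.*

*(b) For $W=I_3$ and every $\epsilon>0$, there is a 1-trap.*

*(c) For $r=p^2+p$ with $p$ prime, there is a 2-trap with $\epsilon\le9\lambda/\sqrt r$.*

*Proof.* (a) Let $z$ attain $\lambda$. Perturb $W$ to $W(I-z\,\mathrm{sign}(z)^T)$, which has rank $r-1$. Add a zero column, and perturb it out of the range of this matrix.

(b) Let $\tilde B=(1+\epsilon)[m_1,m_2,m_3]$, with the midpoints of Proposition 1. All entries of $\tilde B^{-1}$ are $\pm1/(1+\epsilon)$.

(c) Let $M$ be the $p^2\times r$ point–line incidence matrix of the affine plane of order $p$. Then $MM^T=pI+J$, where $J$ denotes an all-ones matrix. Let $t_j\in\{0,\dots,p\}$ be the parallel class of line $j$, and define
$$Y_{js}=\frac13\cos\frac{\pi s(2t_j+1)}{2p+2},\qquad s=1,\dots,p.$$
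Each point lies on one line of each class, and each class has $p$ lines. By orthogonality of the cosine basis, $MY=0$, $Y^T\mathbf 1=0$ and $Y^TY=\frac r{18}I$. Hence
$$\tilde B=\begin{pmatrix}M/p\\ 18\,Y^T/r\end{pmatrix}\quad\text{has inverse}\quad\Big[\,M^T-\tfrac1{p+1}J,\ \ Y\,\Big].$$
The entries of the first block of the inverse are $\frac p{p+1}$ and $-\frac1{p+1}$, so its minors of order at most two have modulus at most $\frac p{p+1}$. Those that involve $Y$ have modulus at most $2/3$.

The columns of $M/p$ sum to one, and we regard the lower block of $\tilde B$ as noise. With $W=\mathrm{diag}(I_{p^2},p^{-1/2}I_p)$, we get $\epsilon\le6/r$, $\lambda=1/(\sqrt2p)$ and $q(\mathcal K)\ge1-1/p$. □

Thus the noise level in Theorem 1 is optimal up to a constant. By (a), the one in Theorem 2 is optimal up to a power of $\log r$ when $k$ is of order $\log^2r$. Our last result shows that a power of $r$ must be lost for every fixed $k$.

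**Theorem 4.** *For every $k\ge2$ and all sufficiently large $r$, there is an instance with $W=I_r$ and $\epsilon\le\lambda r^{-1/(400k)}$ that has a $k$-trap.*

*Proof.* Constants may depend on $k$. Let $d=\lfloor r^{1/(20k)}\rfloor$, $\gamma=d^{-1/8}$ and $s=\lfloor(1-\gamma)r\rfloor-1$. Let $y_1,\dots,y_s\in\mathbb R^r$ be independent, each a sum of $d$ independent uniform draws from $\{e_1,\dots,e_r\}$.

*Step 1: the projectors are nearly diagonal.* Let $\Pi_t$ be the orthogonal projector onto $\{\mathbf 1,y_1,\dots,y_t\}^\perp$. Put $\rho_t=r-1-t\ge\gamma r$ and $Q_t=(r/\rho_t)\Pi_t$. Call $Q_t$ *flat* if it has rank $\rho_t$ and $\|Q_t-I\|_{\max}\le\gamma^2$.

If $Q=Q_t$ is flat, then with probability $1-\mathcal O(r^{-5})$ the vector $y=y_{t+1}$ satisfies
$$\|y\|_\infty=\mathcal O(1),\qquad\|Qy-y\|_\infty=\mathcal O(\gamma^2),\qquad y^TQy=d+\mathcal O(\sqrt d\log r). \tag{8}$$
To see this, call $i,j$ neighbors if $|Q_{ij}|>d^{-3}$. The rows of $Q$ have squared norm at most $2/\gamma$, so each index has at most $d^7$ neighbors. Outside an event of probability $2r(d^9/r)^{20}$, each index has fewer than 20 draws among its neighbors, and fewer than 20 draws are neighbors of an earlier draw. This gives the first two bounds. It also shows that $y^TQy$ is, up to $\mathcal O(1)$, a sum of $d$ independent random diagonal entries of $Q$. These have mean one, and Hoeffding's inequality gives the third bound.

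Put $v=Qy$. Since $Q\mathbf 1=0$, we have $\mathbb E\,vv^T=dQ/\rho_t$. Under (8), the rank drops by one and
$$Q_{t+1}-Q_t=\frac{\rho_t}{\rho_t-1}\Big(\frac{\mathbb E\,vv^T}d-\frac{vv^T}{y^TQy}\Big).$$
Stop the process as soon as flatness or (8) fails. Up to that time,
$$\sum_t\frac{v_i^2}{y^TQy}=\sum_t\frac r{\rho_t}(\Pi_t-\Pi_{t+1})_{ii}\le\frac1\gamma .$$
So replacing $y^TQy$ by $d$ in all increments changes each entry by $\mathcal O(\log r/(\gamma\sqrt d))=o(\gamma^2)$ in total. Restricting the expectations to the event (8) changes it by $\mathcal O(dr^{-4})$.

What remains is a martingale with increments bounded by $b=\mathcal O(1/d)$ and total conditional variance at most $V=\mathcal O(1/(d\gamma))$. By Freedman's inequality [19], it ever reaches modulus $x$ with probability at most $2\exp(-x^2/(2V+2bx))$. For $x=\gamma^2/2$, this is $\exp(-\Omega(d^{3/8}))$. Since $\|Q_0-I\|_{\max}=1/(r-1)$, flatness and (8) hold throughout with probability $1-\mathcal O(r^{-4})$.

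*Step 2: a dual basis.* Consider $g_s=d\,Q_{s-1}y_s/(y_s^TQ_{s-1}y_s)$, and its analogues obtained by reordering the $y_t$. By symmetry, with probability $1-\mathcal O(r^{-3})$ we get vectors $g_1,\dots,g_s$ such that
$$y_{t'}^Tg_t=d\,\mathbf 1\{t=t'\},\qquad\mathbf 1^Tg_t=0,\qquad\Pi_sg_t=0,\qquad\|g_t-y_t\|_\infty=\mathcal O(\gamma^2).$$
By Chernoff's bound, all entries of $\sum_ty_t$ are at most $(1-\gamma+o(\gamma))d$ with probability $1-o(1)$. Then $g_0=(\mathbf 1-\sum_tg_t)/r$ satisfies $y_t^Tg_0=0$, $\mathbf 1^Tg_0=1$, $\Pi_sg_0=0$ and $\|g_0\|_\infty=\mathcal O(\gamma^2)$.

Let $U$ be a uniformly random orthonormal basis of the range of $\Pi_s$. Each row of $U$ is uniform on a sphere of radius at most $\sqrt{2\gamma}$ in dimension $\rho_s$. So $\|U\|_{\max}=\mathcal O(\sqrt{\log r/r})$ with probability $1-o(1)$.

*Step 3: short cycles.* Consider the bipartite multigraph with $y_t(j)$ edges between $t$ and $j$. Mark $t$ if it lies on a cycle of length at most $2k$, where double edges count as cycles. The expected number of subgraphs with $u\le6k+1$ vertices and $u+1$ edges is $\mathcal O(d^{6k+2}/r)=o(1)$. If there is none, each $j$ has at most two edges to marked vertices.

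Fix an outcome with all the above properties. Put $c_t=\log r$ if $t$ is marked, and $c_t=1+\gamma/2$ otherwise.

*Step 4: the instance.* Let $\tilde B$ consist of the rows $c_ty_t^T/d$ for $1\le t\le s$, the row $\frac\gamma4\mathbf 1^T$, and the block $\frac{\log r}{\sqrt r}U^T$. The first $s+1$ rows are nonnegative, with column sums at most
$$(1+\gamma/2)(1-\gamma)+\gamma/4+o(\gamma)\le1.$$
We regard the last block as noise. Since $\lambda=r^{-1/2}$, we have $\epsilon/\lambda\le\sqrt{2\gamma}\log r\le r^{-1/(400k)}$. All entries of $\tilde B$ are $o(1)$, so $q(\mathcal K)\ge1-o(1)$.

The columns of $\tilde B^{-1}$ are the $g_t/c_t$, the vector $4g_0/\gamma$, and the columns of $\frac{\sqrt r}{\log r}U$. Their entries are bounded, and are $o(1)$ except in the columns of unmarked $t$. So a minor of order at most $k$ is $o(1)$ unless it only uses such columns. In that case, the corresponding submatrix of $[y_1,\dots,y_s]$ is the biadjacency matrix of a forest, and has determinant $0$ or $\pm1$. The minor then has modulus at most $(1+\mathcal O(\gamma^2))/(1+\gamma/2)<1$. □

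## 4. CONCLUSION

The robustness of a combinatorial formulation does not automatically pass to the heuristics that optimize it. The residual (1) has spurious local minimizers for all exchange sizes below $r$. For the volume (2), exchanges of constant size leave no spurious local maximizer, up to a noise level within an arbitrarily small power of $r$ of what exact optimization could tolerate. In practice, this suggests adding pair exchanges to N-FINDR, which raises its worst-case tolerance from zero to $\Theta(\lambda/\sqrt r)$.

Several questions remain. The exponent of $r$ lost by exchanges of size $k$ lies between $\Omega(1/k)$ and $\mathcal O(1/\sqrt k)$, and we do not know its exact order. The constants in Theorem 2 are not optimized, so it improves on Theorem 1 only for large $k$ and $r$. Finally, the volume requires $W$ to have full column rank, and by Theorem 3(a) it cannot reach the level $\kappa$ of [1] when $\lambda\ll\kappa$.
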